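# On the Sample Size Needed for Sign Consistency of the Elastic Net

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jia and Yu (2010) gave sufficient conditions for the Elastic Net to recover the signs of a coefficient vector with $q$ nonzero entries out of $p$, and deduced the scaling $n\gg q\log(p-q)$. We replace their conditions by a criterion that is necessary and sufficient, apart from its boundary case. It holds for fixed designs and for Gaussian designs with arbitrary covariance, including $q\gg n$. We then bound the required sample size from both sides. The lower bound holds for all pairs of penalties simultaneously, and so for every data-dependent tuning rule. When the relevant predictors form $k$ correlated groups, the two bounds agree, constant included. For large groups the threshold is of order $k\log p$, whereas the Lasso needs at least $q$ observations.

*Key words and phrases:* Elastic Irrepresentable Condition; Elastic Net; Gaussian design; Lasso; Sharp threshold; Sign consistency.

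## 1. Introduction

Penalized least squares is a standard way to select variables when predictors outnumber observations. The Lasso (Tibshirani (1996)) cannot, for generic data, keep more than $n$ variables. The Elastic Net (Zou and Hastie (2005)) adds a ridge penalty, partly to remove this limit. In this paper we ask how many observations it needs to find the true model.

Consider the linear model
$$Y=X\beta+\epsilon,\qquad X\in\mathbb R^{n\times p},\qquad \epsilon\sim N(0,\sigma^2I),\quad\sigma>0 .$$
Exactly the first $q$ entries of $\beta$ are nonzero, where $1\le q<p$. The subscripts $(1)$ and $(2)$ refer to the first $q$ and last $p-q$ coordinates, and $s=\operatorname{sign}(\beta_{(1)})$. We treat two kinds of design.

**(F)** $X$ is non-random and $\Sigma=X^TX/n$.

**(G)** The rows of $X$ are i.i.d. $N(0,\Sigma)$, independent of $\epsilon$.

In both cases $\Sigma$ has unit diagonal and may be singular. Its blocks are $\Sigma_{11},\Sigma_{21},\Sigma_{22}$. Its first $q$ columns form $\Sigma_{\cdot1}$, whose $j$th row is $\Sigma_{j1}$. All parameters may vary with $n\to\infty$, and $\|\cdot\|$ is the Euclidean or operator norm. For $\lambda=(\lambda_1,\lambda_2)\in(0,\infty)^2$, the Elastic Net estimate is
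$$\hat\beta(\lambda)=\arg\min_{\beta'}\ \|Y-X\beta'\|^2+\lambda_2\|\beta'\|^2+\lambda_1\|\beta'\|_1 .$$

Selection by the Lasso is governed by the Irrepresentable Condition (Zhao and Yu (2006)). Its counterpart here is due to Yuan and Lin (2007) and Jia and Yu (2010).

**Elastic Irrepresentable Condition (EIC).** For a constant $\eta>0$ and $\kappa=\lambda_2/n$,
$$\Big\|\Sigma_{21}(\Sigma_{11}+\kappa I)^{-1}\Big(s+\frac{2\lambda_2}{\lambda_1}\beta_{(1)}\Big)\Big\|_\infty\le1-\eta. \tag{1.1}$$

Let $\rho_*=\min_i s_i[(\Sigma_{11}+\kappa I)^{-1}\Sigma_{11}\beta_{(1)}]_i$ and $C_{\min}=\Lambda_{\min}(\Sigma_{11})+\kappa$. Theorem 1 of Jia and Yu (2010) gives sign recovery under (F) and EIC if $q>1$, $p-q>1$, $\rho_*>0$, and
$$\frac{\lambda_1^2}{n\log(p-q)}\to\infty,\qquad \frac1{\rho_*}\Big\{\sqrt{\frac{\log q}{nC_{\min}}}+\frac{\lambda_1}{n}\big\|(\Sigma_{11}+\kappa I)^{-1}s\big\|_\infty\Big\}\to0. \tag{1.2}$$
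That theorem has no converse. For a random design it leaves EIC as an assumption on the realized matrix. Recovery with $q>n$ is illustrated there by one simulation.

Further sufficient conditions were given by Bunea (2008) and, for a generalized Elastic Net, by Zhu, Adjakossa, Lévy-Leduc and Ternès (2021). Nouraie, Zhu and Muller (2026) use EIC to analyze a jittered Lasso. Ke and Wang (2022) find Hamming error exponents for Gram matrices with $2\times2$ blocks. The closest sharp result is Wainwright's (2009) for the Lasso under (G). His upper and lower thresholds are of order $q\log(p-q)$ and coincide when $\Sigma=I$.

Another literature compares penalized estimates with Gaussian sequence models; see Celentano, Montanari and Wei (2023) and Han and Xu (2023). Those comparisons concern Lipschitz statistics under spectral bounds, and do not decide whether all $p$ signs are correct. Our effective parameters (2.2) are the ones familiar from ridge regression (Han and Xu (2023); Cheng and Montanari (2024)).

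Section 2 gives the criterion for given penalties and the bounds for arbitrary tuning. Section 3 finds the exact threshold for grouped predictors and compares it with the Lasso. Section 4 has examples, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Model Selection Consistency

**Definition 1.** $\mathcal R(\lambda)$ is the event $\operatorname{sign}\hat\beta(\lambda)=\operatorname{sign}\beta$.

**Definition 2.** The Elastic Net is *sign consistent* if $P[\mathcal R(\hat\lambda)]\to1$ for some $\hat\lambda$, which may depend on the data.

For $\alpha,\kappa>0$, put $R_\kappa=(\Sigma_{11}+\kappa I)^{-1}$ and
$$m=R_\kappa(\alpha s+\kappa\beta_{(1)}),\qquad B^2=\sigma^2+m^T\Sigma_{11}m,$$
$$d_1(\kappa)=\operatorname{tr}(\Sigma_{11}R_\kappa),\qquad d_2(\kappa)=\operatorname{tr}\{(\Sigma_{11}R_\kappa)^2\}.$$
Define linear forms on $\mathbb R^p$ and their *margins* by
$$\begin{aligned}
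f_i(y)&=-s_i[R_\kappa y_{(1)}]_i, &\mu_i&=s_i(\beta_i-m_i), && i\le q,\\
f_{j\pm}(y)&=\pm(y_j-\Sigma_{j1}R_\kappa y_{(1)}), &\mu_{j\pm}&=\alpha\mp\Sigma_{j1}m, && j>q.
\end{aligned}$$
The index $l$ runs over all of these. Let $K(\alpha,\kappa)$ be the set of $y$ with all $f_i(y)<\mu_i$ and all $f_{j\pm}(y)\le\mu_{j\pm}$.

Given $\lambda$, write $\tau=\lambda_1/2$, $w=\tau s+\lambda_2\beta_{(1)}$, and
$$h=(X_{(1)}^TX_{(1)}+\lambda_2I)^{-1}(X_{(1)}^T\epsilon-w),\qquad r=\epsilon-X_{(1)}h,\qquad \Xi_x=\frac{X^Tr}{x}+\Sigma_{\cdot1}h .$$
The next lemma restates the optimality conditions of Jia and Yu (2010, Lemma 1). The vector $\Xi_x$ is a form of the debiased estimate in Bellec and Zhang (2023).

**Lemma 1.** *For any $x>0$, with $\alpha=\tau/x$ and $\kappa=\lambda_2/x$,*
$$\mu_i-f_i(\Xi_x)=s_i(\beta_i+h_i),\qquad \mu_{j\pm}-f_{j\pm}(\Xi_x)=(\tau\mp X_j^Tr)/x. \tag{2.1}$$
*The event $\mathcal R(\lambda)$ holds if and only if $\Xi_x\in K(\alpha,\kappa)$.*

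We now choose $x$ to be an effective sample size $\nu$. Under (F), set $\nu=n$ and $\omega=\sigma/\sqrt n$. Under (G), let $\nu$ be the unique positive root of the first equation below, and set
$$\nu+d_1(\lambda_2/\nu)=n,\qquad D=n-d_2(\lambda_2/\nu),\qquad \omega=B/\sqrt D. \tag{2.2}$$
In both cases $\alpha=\tau/\nu$ and $\kappa=\lambda_2/\nu$. Let $Z\sim N(0,\Sigma)$ and $\varsigma_l^2=\operatorname{Var}f_l(Z)$. When all margins are positive, put
$$W=E\max_l\frac{f_l(Z)}{\mu_l},\qquad \varsigma=\max_l\frac{\varsigma_l}{\mu_l}.$$

**Theorem 1.** *Let $\lambda$ be non-random. Assume either (F), or (G) with $D\to\infty$.*

*(a) If all margins are eventually positive, $\omega\varsigma\to0$, and $\limsup\omega W<1$, then $P[\mathcal R(\lambda)]\to1$.*

*(b) If $P[\mathcal R(\lambda)]\to1$, then all margins are eventually positive, $\omega\varsigma\to0$, and $\limsup\omega W\le1$.*

*(c) If all margins are positive, $\varsigma=o(W)$, and $\liminf\omega W>1$, then $P[\mathcal R(\lambda)]\to0$.*

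*(d) Under (G), if $\log p=o(\sqrt D)$, then $P[\mathcal R(\lambda)]=P[\tilde Z\in K(\alpha,\kappa)]+o(1)$, where*
$$\tilde Z\sim N\big(0,\ (B^2\Sigma+\Sigma_{\cdot1}mm^T\Sigma_{\cdot1}^T)/D\big).$$

Parts (a)–(c) place no further restriction on $p$, on $q$, or on the spectrum of $\Sigma$. Note that $D\ge\max(\nu,n-q)$. Positivity of the $\mu_{j\pm}$ says that the left side of (1.1) is below $1$, with $\kappa=\lambda_2/\nu$ in place of $\lambda_2/n$. Under (G), this is the necessary population form of EIC.

The case (F) is elementary, and it contains the earlier theorem.

**Corollary 1.** *The hypotheses of Jia and Yu (2010, Theorem 1) imply those of Theorem 1(a), with $\omega W\to0$.*

*Proof.* EIC gives $\mu_{j\pm}\ge\eta\alpha$, and (1.2) gives $\mu_i\ge\rho_*/2$ eventually. Also $\varsigma_{j\pm}\le1$ and $\varsigma_i^2\le1/C_{\min}$. Hence
$$\omega W\le\frac{\sigma}{\sqrt n}\Big\{\frac{\sqrt{2\log(2(p-q))}}{\eta\alpha}+\frac2{\rho_*}\sqrt{\frac{2\log (2q)}{C_{\min}}}\Big\}\to0 .$$
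The maximum defining $W$ is nonnegative, so $W\ge\max_lE[f_l(Z)]_+/\mu_l=\varsigma/\sqrt{2\pi}$. □

Next we optimize the penalties under (G). For $0<\gamma<1$, define
$$N(\gamma)=\inf\Big\{\max\Big(d_1(\kappa),\ d_2(\kappa)+\frac{B^2}{\omega^2}\Big):\ \alpha,\kappa,\omega>0,\ \ P[\omega Z\in K(\alpha,\kappa)]\ge\gamma\Big\},$$
with $\inf\emptyset=\infty$. Here $\alpha,\kappa,\omega$ are free variables, so the function $N$ depends only on $(\Sigma,\beta,\sigma)$.

**Theorem 2.** *Assume (G) and fix $\delta>0$.*

*(a) If $n\ge(1+\delta)N(\gamma_n)$ for some $\gamma_n\to1$, then $P[\mathcal R(\lambda)]\to1$ for some non-random $\lambda$.*

*(b) There is an absolute constant $C_0$ with the following property. Let $\Sigma$ be nonsingular, and put*
$$M=\max\{n,\ q,\ \log p,\ \|\beta\|/\sigma,\ 1/\Lambda_{\min}(\Sigma)\},\qquad N_0=N(M^{-C_0}).$$
*If $(1+\delta)n\le N_0$ and $\log M=o(N_0)$, then*
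$$P\big[\mathcal R(\lambda)\text{ holds for some }\lambda\in(0,\infty)^2\big]\to0 .$$

Part (b) rules out every tuning rule, even one that knows $\beta$, and it needs no assumption on $D$. The two bounds meet when the Gaussian probability in $N$ has a sharp transition. Here is one sufficient condition.

**Corollary 2.** *In the notation of Theorem 2(b), suppose $N_0<\infty$ and $\log M=o(N_0)$. Suppose $N_0$ is attained, up to a factor $1+o(1)$, by triples with positive margins and $\omega^2\varsigma^2\log M\to0$. Then the Elastic Net is sign consistent if $\liminf n/N_0>1$, and is not if $\limsup n/N_0<1$.*

*Proof.* For such triples, Gaussian concentration gives $M^{-C_0}\le\exp\{-(\omega W-1)_+^2/(2\omega^2\varsigma^2)\}$. So $\omega W\le1+o(1)$, and $P[(1-\varepsilon)\omega Z\in K]\to1$ for each $\varepsilon\in(0,1)$. Thus $N(\gamma_n)\le(1+o(1))(1-\varepsilon)^{-2}N_0$ for some $\gamma_n\to1$. Apply Theorem 2. □

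## 3. Comparison with Lasso

The Elastic Net was designed for correlated groups of relevant predictors. In the basic model of this kind we can evaluate both bounds of Theorem 2.

Assume (G) with $q=kg$. Let $\Sigma_{11}$ be block diagonal, with $k$ blocks of size $g$ and correlation $\rho\in(0,1)$ within blocks. Let $\Sigma_{21}=0$, $\Sigma_{22}=I$, and $\beta_i=\beta_0>0$ for $i\le q$. The numbers $\rho,\beta_0,\sigma$ are fixed, while $k\to\infty$, $g\to\infty$ and $p\ge2q$. Put
$$\Lambda=1+(g-1)\rho,\qquad L_0=\sqrt{2\log(p-q)},\qquad L_1=\sqrt{2(1-\rho)\log q},$$
$$n_{\rm L}=q+\frac{qL_0^2}{\Lambda},\qquad n^*=\begin{cases}n_{\rm L},&\Lambda\le L_0L_1,\\[1mm] \dfrac{q(L_0+L_1)^2}{\Lambda+L_1^2},&\Lambda>L_0L_1.\end{cases}$$

**Theorem 3.** *In this model, fix $\delta\in(0,1)$.*

*(a) If $n\ge(1+\delta)n^*$, the Elastic Net is sign consistent with non-random penalties.*

*(b) If $n\le(1-\delta)n^*$, then with probability tending to one no pair of penalties gives the correct signs.*

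*(c) If $n\ge(1+\delta)n^*$ and $n=o(q)$, both penalties in (a) can be taken below any prescribed positive sequence.*

*(d) If $n\le(1-\delta)n_{\rm L}$, then with probability tending to one no Lasso solution, for any $\lambda_1>0$, has the correct signs.*

A calculation gives
$$n_{\rm L}-n^*=\frac{q\,(\Lambda-L_0L_1)_+^2}{\Lambda(\Lambda+L_1^2)}.$$
So $n^*$ falls below the Lasso's lower bound exactly when $\Lambda>L_0L_1$.

Part (c) shows that the first condition in (1.2) is not necessary, since $\lambda_1$ may even tend to zero. The many weak directions of $\Sigma_{11}$ supply the regularization. This is the mechanism behind benign overfitting in prediction (Bartlett, Long, Lugosi and Tsigler (2020)).

## 4. Examples

We evaluate Theorem 3 in two regimes.

**Example 1.** Take $\rho=1/2$, $p-q=q^2$, and $g\sim c\log q$ with $c\ge4$. Then $n^*\sim18q/(c+2)$ and $n_{\rm L}\sim(1+8/c)q$. The two agree at $c=4$. For $c>16$, the Elastic Net needs fewer observations than there are relevant predictors.

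**Example 2.** If $g/\log p\to\infty$, then
$$n^*\sim\frac{2k}{\rho}\Big(\sqrt{\log(p-q)}+\sqrt{(1-\rho)\log q}\Big)^2,\qquad n_{\rm L}\sim q .$$
With $k\asymp\log q\asymp\log p$, order $(\log q)^2$ observations identify all $q$ relevant predictors. The scaling of Jia and Yu (2010) would ask for $n\gg q\log q$.

## 5. Conclusion

For given penalties, sign recovery is decided by the margins and the two numbers $\omega W$ and $\omega\varsigma$. For arbitrary tuning, the required sample size lies between two values of one function $N$, and these agree asymptotically for grouped predictors. We do not claim that they agree for every $\Sigma$ and $\beta$. The proofs use Gaussianity throughout, and the successful penalties depend on the model. Choosing them from the data alone is a separate problem.

## Appendix: Proofs

**Proof of Lemma 1.** By definition,
$$X_{(1)}^Tr=\lambda_2h+w=\tau s+\lambda_2(\beta_{(1)}+h). \tag{A.1}$$
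Hence $R_\kappa(\Xi_x)_{(1)}=h+m$, which gives (2.1). By the Karush–Kuhn–Tucker conditions, a minimizer with the correct signs must equal $(\beta_{(1)}+h,0)$. This vector is such a minimizer exactly when all $s_i(\beta_i+h_i)>0$ and $|X_j^Tr|\le\tau$ for all $j>q$. □

Before proving the theorems we establish two tools for (G). The first reads the optimality equation as a change of variables, as in the Kac–Rice method and in Zhou (2014). Its coordinates are suggested by Gordon's auxiliary problem (Thrampoulidis, Oymak and Hassibi (2015)).

Write $\Sigma_{11}=\Gamma_1\Gamma_1^T$, where $\Gamma_1$ has $d$ nonzero orthogonal columns. Put
$$\Gamma=\Sigma_{\cdot1}\Gamma_1(\Gamma_1^T\Gamma_1)^{-1},\quad A=\lambda_2(\Gamma_1^T\Gamma_1)^{-1},\quad v=(\Gamma_1^T\Gamma_1)^{-1}\Gamma_1^Tw,\quad u=\Gamma_1^Th .$$
Then $X=G\Gamma^T+X_\perp$, where $G$ is an $n\times d$ standard Gaussian matrix. The matrix $X_\perp$ is independent of $G$, and its first $q$ columns vanish. By (A.1),
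$$r=\epsilon-Gu,\qquad G^Tr=Au+v,\qquad \Sigma_{\cdot1}h=\Gamma u. \tag{A.2}$$
The vector $Z_\perp=X_\perp^Tr/\|r\|$ is $N(0,\Sigma-\Gamma\Gamma^T)$ and independent of $(G,\epsilon)$.

Let $b\sim\chi_n$ be independent of the data, and set
$$\bar r=\|r\|,\quad z=\frac{G^Tr}{\bar r},\quad \hat\sigma^2=\sigma^2+\|u\|^2,\quad \hat\omega=\frac{\hat\sigma}b,\quad x=\frac{\bar r}{\hat\omega},\quad \bar u=\frac u{\hat\omega},\quad \xi=z+\bar u .$$
Let $T=x(A+xI)^{-1}$, $a_x=(A+xI)^{-1}v$ and $B_x^2=\sigma^2+\|a_x\|^2$. At $(\alpha,\kappa)=(\tau/x,\lambda_2/x)$ we have $a_x=\Gamma_1^Tm$, $B_x=B$, $\operatorname{tr}T=d_1(\kappa)$ and $\operatorname{tr}T^2=d_2(\kappa)$. From (A.2),
$$u=\hat\omega T\xi-a_x,\qquad \Xi_x=\hat\omega(\Gamma\xi+Z_\perp). \tag{A.3}$$
In particular $(\bar r,z,b)\mapsto(x,\hat\omega,\xi)$ is a bijection onto $(0,\infty)^2\times\mathbb R^d$.

Put $\bar a=a_x/\hat\omega$, $U=B_x/\hat\omega$, $\hat D=x+\xi^T(T-T^2)\xi$, and
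$$\xi_0=\frac{\bar r+z^Tu}{\sigma}-\frac\sigma{\hat\omega}=\frac{\hat\omega}{\sigma}\big\{\hat D-\bar a^T(I-2T)\xi-U^2\big\}, \tag{A.4}$$
$$J=(x+z^TTz)(b^2-\bar u^TT\bar u)+(z^TT\bar u)^2 .$$
Finally, let $Q=I-uu^T/\hat\sigma^2$, and let $p_1,\dots,p_d$ be the eigenvalues of $(A+zz^T+xQ)^{-1}xQ$. With these quantities held fixed, let $S$ be a sum of independent Poisson$(x)$ and Bernoulli$(p_i)$ variables, and let $\Pi=P(S=n-1)$. Standard normal densities are written $\phi$ and $\phi_d$.

**Lemma 2.** *The density of $(x,\hat\omega,\xi)$ is*
$$\frac{2\,E(\chi_n)\,J\,\Pi}{\sigma xb}\,\phi(\xi_0)\,\phi_d(\xi). \tag{A.5}$$
*The mean and variance of $S$ are within $2$ of $x+\operatorname{tr}T$ and $x+\operatorname{tr}(T-T^2)$, respectively.*

*Proof.* Given $G$, the map $r\mapsto\epsilon=r+GA^{-1}(G^Tr-v)$ is affine, with Jacobian $\det(A+G^TG)/\det A$. Use polar coordinates for $r$ and rotate it to $\bar re_1$. Then $z$ is the first row of $G$, and $u=A^{-1}(\bar rz-v)$. Call the remaining rows $G'$. We have $\epsilon=(\sigma y,G'u)$, where $y=(\bar r+z^Tu)/\sigma$.

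For each row $g'$ of $G'$, the factor $\phi_d(g')\sigma^{-1}\phi(u^Tg'/\sigma)$ equals $(2\pi\hat\sigma^2)^{-1/2}$ times the $N(0,Q)$ density. With $c_n=2^{1-n/2}/\Gamma(n/2)$, the density of $(\bar r,z)$ is therefore
$$\frac{\sqrt{2\pi}\,c_n}{\sigma}\Big(\frac{\bar r}{\hat\sigma}\Big)^{n-1}\phi(y)\phi_d(z)\,\frac{E\det(A+zz^T+G'^TG')}{\det A},$$
where the rows of $G'$ are now i.i.d. $N(0,Q)$.

Let $\mathsf e_j$ be the $j$th elementary symmetric function of the eigenvalues of $(A+zz^T)^{-1}Q$. A standard Gaussian $j\times j$ determinant has second moment $j!$. The Cauchy–Binet formula thus evaluates the expectation as
$$\det(A+zz^T)\sum_{j\le n-1}\frac{(n-1)!\,\mathsf e_j}{(n-1-j)!}=(n-1)!\,e^xx^{-(n-1)}\det(A+zz^T+xQ)\,\Pi .$$

Multiply by the density $c_nb^{n-1}e^{-b^2/2}$ of $b$. The $(n-1)$th powers cancel because $x=b\bar r/\hat\sigma$. Changing $b$ to $x$ at fixed $(\bar r,z)$ contributes $b/x$. Changing $(\bar r,z)$ to $(\hat\omega,\xi)$ at fixed $x$ contributes $x\det A/\det(A+xI)$. Formula (A.5) now follows from
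$$\|\xi\|^2+\xi_0^2=\|z\|^2+y^2-2x+b^2,$$
$$\frac{\det(A+zz^T+xQ)}{\det(A+xI)}=\frac{J}{xb^2},\qquad \sqrt{2\pi}\,c_n^2(n-1)!=2E(\chi_n).$$
These come from expanding the squares, the determinant formula for a rank-two update, and the duplication formula for the gamma function.

For the last claim, the Rayleigh quotient of the pair $(xQ,\ A+zz^T+xQ)$ is at most that of $(xI,\ A+xI)$, with equality on $\{z,u\}^\perp$. In decreasing order, the min-max principle gives $T_{i+2}\le p_i\le T_i$, where $T_i$ are the eigenvalues of $T$ and $T_i=0$ for $i>d$. Hence $\sum_i|T_i-p_i|\le2$. □

**Lemma 3.** *Assume (G) and $D\to\infty$. The law of $\Xi_\nu$ is within $o(1)$ in total variation of that of*
$$\omega Z+\theta\,\Sigma_{\cdot1}m+\Delta,$$
*where $Z\sim N(0,\Sigma)$ and $\theta\sim N(0,1/D)$ are independent. For any sequence of nonnegative sublinear functions $\psi$ on $\mathbb R^p$,*
$$\psi(\pm\Delta)=O_P\big(D^{-1/2}\omega\,E\psi(Z)\big).$$

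*Proof.* Write $x=\nu e^\theta$. For fixed $(x,\xi)$, (A.4) increases from $-\infty$ to $\infty$ in $\hat\omega$, with derivative $(\hat D+U^2)/\sigma$. So $(\theta,\xi,\xi_0)$ may serve as coordinates. Let $P_0$ be the law under which they are independent $N(0,1/D)$, $N(0,I)$ and $N(0,1)$. By Lemma 2, their true law has density
$$\mathcal L=\frac{E(\chi_n)}{b}\cdot\frac{2J}{D(\hat D+U^2)}\cdot\frac{\sqrt D\,\Pi}{\phi(\sqrt D\theta)}$$
with respect to $P_0$. The total variation distance is $E_0(1-\mathcal L)_+$. It thus suffices to show that each factor tends to $1$ in $P_0$-probability. We work under $P_0$ from now on.

Put $H(\theta)=x+\operatorname{tr}T$. Then $H'=x+\operatorname{tr}(T-T^2)$, $|H''|\le H'$, $H(0)=n$ and $H'(0)=D$. Also $\|a_x-a_\nu\|\le(e^{|\theta|}-1)B$. Hence
$$H(\theta)=n+D\theta+O_P(1),\quad H'(\theta)=D+O_P(\sqrt D),\quad B_x/B=1+O_P(D^{-1/2}).$$
Given $\theta$, the variable $\hat D$ has mean $H'$ and variance at most $H'$. So $\hat D=D+O_P(\sqrt D)$. Equation (A.4) reads $U^2+\zeta U=\hat D$, where
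$$\zeta=\{\sigma\xi_0+a_x^T(I-2T)\xi\}/B_x=O_P(1).$$
Therefore $U=\sqrt D+O_P(1)$ and $\hat\omega/\omega=1+O_P(D^{-1/2})$.

Next set
$$F_1=x+z^TT\xi=\hat D+\bar a^TT\xi,\qquad F_2=b^2-\bar u^TT\xi=U^2-\bar a^TT\xi .$$
Both are $D+O_P(\sqrt D)$. With $F_3=z^TT\bar u$, we have $J=(F_1-F_3)(F_2+F_3)+F_3^2$. This is affine in $F_3$, and $-F_2\le F_3\le F_1$ because both factors are nonnegative. So $J$ lies between $F_1^2$ and $F_2^2$, and the second factor of $\mathcal L$ tends to $1$. So does the first, since
$$b^2=x+\xi^TT\xi+F_2-F_1=n+O_P(\sqrt n).$$

For the third factor, the characteristic function of $S$ at $t$ has modulus at most $\exp\{-(1-\cos t)\operatorname{Var}S\}$. Fourier inversion, the central limit theorem and dominated convergence give
$$\sup_j\Big|\sqrt{\operatorname{Var}S}\,P(S=j)-\phi\Big(\frac{j-ES}{\sqrt{\operatorname{Var}S}}\Big)\Big|\to0$$
along any sequence with $\operatorname{Var}S\to\infty$. By Lemma 2, $ES=n+D\theta+O_P(1)$ and $\operatorname{Var}S/D\to1$ in probability. So the third factor tends to $1$.

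Put $Z=\Gamma\xi+Z_\perp$. By (A.3), $\Xi_\nu=e^\theta\hat\omega Z-(e^\theta-1)\Gamma u$. Since $\Gamma a_\nu=\Sigma_{\cdot1}m$, the remainder is
$$\Delta=(e^\theta\hat\omega-\omega)Z-(e^\theta-1)\hat\omega\,\Gamma T\xi+\Gamma\{(e^\theta-1)a_x-\theta a_\nu\}.$$
The two scalar coefficients and the norm of the vector in braces are all $O_P(\omega D^{-1/2})$.

By Jensen's inequality, $E\psi(Z')\le E\psi(Z)$ for every centered Gaussian $Z'$ with covariance at most $\Sigma$. This applies to $\pm Z$ and, given $\theta$, to $\pm\Gamma T\xi$. Applied to a Gaussian multiple of $\Gamma y$, it gives $\psi(\Gamma y)\le\sqrt{2\pi}\|y\|E\psi(Z)$ for all $y$. Sublinearity and Markov's inequality finish the proof. □

**Proof of Theorem 1.** By Lemmas 1 and 3, we may take $\mathcal R(\lambda)=\{\Xi\in K\}$ with $\Xi=\tilde Z+\Delta$ and $\tilde Z=\omega Z+\theta\Sigma_{\cdot1}m$. Under (F), $\Xi_n=X^T\epsilon/n$, so the same holds with $\theta=0$ and $\Delta=0$.

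Suppose the margins are positive, and let $\psi(y)=\max_lf_l(y)/\mu_l$. This function is nonnegative and sublinear, and $\{\psi<1\}\subset K\subset\{\psi\le1\}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\psi(Z)\le\varsigma^2$. Cauchy–Schwarz gives $\psi(\pm\Sigma_{\cdot1}m)\le\varsigma B$. Hence
$$\psi(\Xi)=\omega W(1+o_P(1))+O_P(\omega\varsigma). \tag{A.6}$$
This proves (a) and (c).

For (b), note first that every $\varsigma_l>0$. Indeed $\varsigma_i=\|R_\kappa\Sigma_{11}^{1/2}e_i\|$. The covariance of $f_{j+}(Z)$ with $Z_{(1)}$ is $\kappa\Sigma_{j1}R_\kappa$, and if this vanishes then $f_{j+}(Z)=Z_j$.

Choose $l$ to minimize $\mu_l/(\omega\varsigma_l)$. By Lemma 3 with $\psi=|f_l|$, the variable $f_l(\Xi)/(\omega\varsigma_l)$ is a centered normal of variance at least $1$, plus $o_P(1)$. So $P[\mathcal R(\lambda)]\to1$ forces $\mu_l/(\omega\varsigma_l)\to+\infty$. The margins are then eventually positive and $\omega\varsigma\to0$. Now (A.6) gives $\limsup\omega W\le1$.

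For (d), take $\psi=\max_l|f_l|/\varsigma_l$, for which $E\psi(Z)\le\sqrt{2\log(2p)}$. Then $\psi(\Delta)/\omega=o_P(1/\sqrt{\log p})$. Nazarov's inequality (Chernozhukov, Chetverikov and Kato (2017), Lemma A.1) states that a centered Gaussian vector $V\in\mathbb R^j$, $j\ge3$, with all variances at least $1$ satisfies
$$P(V\le y+\varepsilon\mathbf 1)-P(V\le y)\le C\varepsilon\sqrt{\log j}$$
for all $y$ and $\varepsilon>0$. Apply it to $V_l=f_l(\tilde Z)/(\omega\varsigma_l)$. □

**Proof of Theorem 2(a).** We prove a slightly more general statement. Suppose that, for a fixed $\delta'>0$,
$$P[\omega_0Z\in K(\alpha,\kappa)]\to1,\qquad d_1(\kappa)<n,\qquad d_2(\kappa)+\frac{B^2}{\omega_0^2}\le\frac n{1+\delta'}. \tag{A.7}$$
Put $\nu=n-d_1(\kappa)$ and $\lambda=(2\alpha\nu,\kappa\nu)$. Then (2.2) gives $D\ge n\delta'/(1+\delta')$ and $\omega^2\le\omega_0^2/(1+\delta')$.

The proof of Theorem 1(b), applied to $\Xi=\omega_0Z$, shows that the margins are eventually positive, $\omega_0\varsigma\to0$, and $\limsup\omega_0W\le1$. So Theorem 1(a) gives $P[\mathcal R(\lambda)]\to1$. The hypothesis of Theorem 2(a) yields (A.7) with $\delta'=\delta/2$. □

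**Proof of Theorem 2(b).** By scaling we take $\sigma=1$. The letter $C$ denotes absolute constants that may change from line to line.

*1. A regularity event.* Let $\mathcal E$ be the event on which the following hold.

- $1\le b\le n$, and $\|Y\|$, $\|G\|$ and $\max_j\|X_j\|$ are at most $M^C$.
- The $\min(n,q)$ singular values of $X_{(1)}$ and both singular values of $(Y,\ X_{(1)}s)$ are at least $M^{-C}$.
- If $q<n$, then $Y$ is at distance at least $M^{-C}$ from the column space of $X_{(1)}$. If $q>n$, then $s$ is at least that far from its row space.

We have $P(\mathcal E)\to1$. The first item follows from Gaussian tail bounds. A standard Gaussian vector is within $\varepsilon$ of a given proper subspace with probability at most $\varepsilon$. Consequently a $j\times j$ standard Gaussian matrix has least singular value below $\varepsilon/\sqrt j$ with probability at most $j\varepsilon$. The remaining items follow after whitening, because the row covariances of both matrices have eigenvalues in $[M^{-C},M^C]$ and the row space of $G$ is uniformly distributed.

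*2. Reduction to a finite set of penalties.* Let $\mathcal R^+(\lambda)$ be the event that, for all $i\le q<j$,
$$s_i(\beta_i+h_i)>-\Delta_0,\qquad |X_j^Tr|\le\tau+\frac{\bar r}{M^2},\qquad\text{where }\ \Delta_0=\frac{\bar r}{M^2(M^2\bar r/\hat\sigma+\lambda_2)}.$$
We construct a non-random set $\mathcal G\subset[M^{-C},M^C]^2$ of at most $M^C$ points such that, on $\mathcal E$, any $\mathcal R(\lambda)$ implies $\mathcal R^+(\lambda')$ for some $\lambda'\in\mathcal G$.

On $\mathcal R(\lambda)$, comparison with the zero vector gives $\bar r\le\|Y\|$, and (A.1) then gives $\tau\le M^C$. For $\tau$ in this range, consider
$$r=(X_{(1)}X_{(1)}^T+\lambda_2I)^{-1}(\lambda_2Y+\tau X_{(1)}s).$$
The singular value decomposition gives the following facts on $\mathcal E$.

(i) $r$ is $M^C$-Lipschitz in $\lambda$, $\bar r\le M^C$, and $\|r-Y\|\le M^C/\lambda_2$.

(ii) $\bar r\ge M^{-C}\min(1,\tau+\lambda_2)$. If $q<n$, then $\bar r\ge M^{-C}$.

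(iii) If $q\le n$, then $h$ is $M^C$-Lipschitz in $\lambda$.

(iv) If $q\ge n$, then $r/(\tau+\lambda_2)$ has norm at most $M^C$, and is $M^C$-Lipschitz in $\lambda_2$ along rays from the origin.

We also need a lower bound on the slack.

(v) If $\lambda_2\le2$, then $\Delta_0\ge M^{-C}$. If $\lambda_2\ge1$ or $q>n$, then $\Delta_0\ge M^{-C}\bar r/\lambda_2$.

The cases $\lambda_2\le2$ and $\lambda_2\ge1$ follow from (ii) and (i). If $q>n$, project (A.1) on the kernel of $X_{(1)}$ to get $\tau\le M^C\lambda_2\hat\sigma$. Then (iv) gives $\bar r/\hat\sigma\le M^C\lambda_2$, which proves (v).

Let $c$ be a large constant, and suppose $\mathcal R(\lambda)$ holds. If $\lambda_2>M^c$, lower it to $M^c$. If $\tau+\lambda_2<M^{-c}$, move outward along the ray until $\tau+\lambda_2=M^{-c}$. Then round $\tau$ and $\lambda_2$ up to multiples of $M^{-3c}$, and call the result $\lambda'$.

By (i), (ii) and (iv), each operation changes $r/\bar r$ and $\tau/\bar r$ by at most $M^{C-c}$, with $C$ independent of $c$. So the inequalities $s_iX_i^Tr>\tau$ and $|X_j^Tr|\le\tau$ hold at $\lambda'$ up to an error $M^{C-c}\bar r$. For large $c$, this gives the second requirement of $\mathcal R^+(\lambda')$. By (A.1) and (v), it also gives the first if $\lambda_2\ge1$ or $q>n$. In the remaining case $\lambda$ has moved by $O(M^{-c})$, and (iii) and (v) give the first requirement. Fix such a $c$, and let $\mathcal G$ be the set of possible $\lambda'$.

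*3. The probability at one point of $\mathcal G$.* Fix $\lambda\in\mathcal G$. On $\mathcal E$ we have $x,\hat\omega\in[M^{-C},M^C]$, $1\le b\le n$, and $J\le M^C$. Integrating (A.5) over this region gives
$$P[\mathcal R^+(\lambda)\cap\mathcal E]\le M^C\sup_{x,\hat\omega}E\big[\Pi\,\phi(\xi_0)\,1\{\mathcal R^+(\lambda),\ b\le n\}\big]. \tag{A.8}$$
In this expectation $x$ and $\hat\omega$ are fixed and $\xi\sim N(0,I)$, so that $Z=\Gamma\xi+Z_\perp\sim N(0,\Sigma)$.

Put $\alpha=\tau/x$ and $\kappa=\lambda_2/x$. Choose a finite $n'$ with $n\le n'\le N_0/(1+\delta)$ and $\log M=o(n')$. Below, $c_1,c_2>0$ depend only on $\delta$.

*Case A: $x+d_1(\kappa)\ge(1+\delta/4)n'$.* Lemma 2 and Chernoff's bound give $\Pi\le e^{-c_1n'}$.

*Case B: Case A fails, and $d_2(\kappa)+U^2>(1+\delta/2)n'$.* Here $E\hat D=x+d_1(\kappa)-d_2(\kappa)\le(1+\delta/4)n'$ and $U^2>E\hat D+\delta n'/4$. By Bernstein's inequality and the normal tail bound, outside probability $e^{-c_1n'}$ we have
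$$U-\hat D^{1/2}\ge2c_2\sqrt{n'},\qquad |\bar a^T(I-2T)\xi|\le c_2\sqrt{n'}\,U .$$
Since $\sigma/\hat\omega\le U$, (A.4) then gives $|\xi_0|\ge c_2\sqrt{n'}$. So the expectation in (A.8) is again exponentially small in $n'$.

*Case C: neither of the above holds.* Put $\eta_2=\hat\omega/M^2$ and $\eta_1=\eta_2/(q+\kappa)$. If $b\le n$, then $\Delta_0\le\eta_1$. By (2.1) and (A.3), the event in (A.8) implies
$$\mu_i-f_i(\hat\omega Z)>-\eta_1,\qquad \mu_{j\pm}-f_{j\pm}(\hat\omega Z)\ge-\eta_2 .$$
Replace $\alpha$ by $\alpha'=\alpha+\eta_2$, and add to $\hat\omega Z$ the vector
$$y_0=\eta_1\Sigma_{\cdot1}s+(\kappa\eta_1+\eta_2)\binom s0 .$$
Substitution shows that the two left sides increase by exactly $\eta_1$ and $\eta_2$. Hence $\hat\omega Z+y_0\in K(\alpha',\kappa)$.

The change in $\alpha$ raises $B$ by at most $\eta_2\sqrt{qM}\le\hat\omega$. For large $n$, the maximum in the definition of $N$ is therefore below $(1+\delta)n'\le N_0$ at the triple $(\alpha',\kappa,\hat\omega)$. It follows that
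$$P[\hat\omega Z\in K(\alpha',\kappa)]<M^{-C_0}.$$
Moreover, $\|\Sigma^{-1/2}y_0\|\le M\{(q+\kappa)\eta_1+\eta_2\}\le\hat\omega$. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$P[\hat\omega Z+y_0\in K(\alpha',\kappa)]\le e^{1/2}M^{-C_0/2}.$$

Summing (A.8) over $\mathcal G$, we bound the probability in the theorem by
$$P(\mathcal E^c)+M^C\big(M^{-C_0/2}+e^{-c_3n'}\big),$$
where $c_3=c_3(\delta)>0$ and $C$ does not depend on $C_0$. Take $C_0=2C+2$. □

**Proof of Theorem 3.** Let $t=(1-\rho)/(1-\rho+\kappa)$ and
$$F(t)=qt^2+\frac q\Lambda\{L_0+(1-t)L_1\}^2 .$$
The minimum of $F$ on $[0,1]$ is $n^*$, attained at $t^*=\min\{1,\ L_1(L_0+L_1)/(\Lambda+L_1^2)\}$. We have $n^*\ge qt^*$, $n^*\ge kL_0^2$, and $t^*\Lambda\to\infty$.

The eigenvalues of $\Sigma_{11}$ are $\Lambda$, on the vectors constant within blocks, and $1-\rho$. Therefore
$$qt\le d_1(\kappa)\le qt+k,\qquad qt^2\le d_2(\kappa)\le qt^2+k .$$
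Also $m=m_0\mathbf 1$, where
$$\Lambda m_0=\alpha+\kappa(\beta_0-m_0),\qquad B^2=\sigma^2+q\Lambda m_0^2. \tag{A.9}$$
With $V=-\kappa R_\kappa Z_{(1)}$, the event $\omega Z\in K(\alpha,\kappa)$ reads
$$\max_{j>q}|Z_j|\le\alpha/\omega,\qquad \max_{i\le q}V_i<\kappa(\beta_0-m_0)/\omega. \tag{A.10}$$
Put $c_t=(1-t)\sqrt{1-\rho}$ and $L=\sqrt{2\log q}\le L_0$. The covariance of $V$ has eigenvalue $c_t^2$ on within-block contrasts, and $\Lambda\kappa^2/(\Lambda+\kappa)^2$ on block-constant vectors.

*Part (a).* Take any $t\in(0,1)$ with $t\Lambda\to\infty$. Each $V_i$ has standard deviation at most $c_t+\kappa/\Lambda=c_t(1+o(1))$. Set
$$y=L(c_t+\kappa/\Lambda),\qquad \omega_0=\frac{\beta_0}{(L_0+y)/\Lambda+y/\kappa},\qquad\alpha=\omega_0L_0 .$$
At $\omega=\omega_0$, the right sides in (A.10) are $L_0$ and $y$. By the union bound, that event has probability tending to one. Since $y/\kappa=O(L)$, we have $\sigma^2/\omega_0^2=O(L_0^2)=o(n^*)$. So (A.9) gives
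$$d_2(\kappa)+B^2/\omega_0^2\le(1+o(1))F(t). \tag{A.11}$$
For $t=\min(t^*,1-1/q)$, both $F(t)$ and $d_1(\kappa)$ are at most $(1+o(1))n^*$. Thus (A.7) holds.

*Part (c).* Here $n^*=o(q)$, which forces $\Lambda/L_1^2\to\infty$ and $F(0)\sim n^*$. For any $\nu\in(0,n/2]$, choose $\kappa$ with $d_1(\kappa)=n-\nu$. Then $(n/2-k)/q\le t\le n/q$. Hence
$$t\Lambda\ge\rho\Big(\frac n{2k}-1\Big)\to\infty,\qquad F(t)\le F(0)+o(n).$$
By (A.11), (A.7) holds, so $\lambda=(2\alpha\nu,\kappa\nu)$ succeeds. For each $n$, both $\alpha$ and $\kappa$ stay bounded as $\nu\downarrow0$. So $\lambda$ can be made as small as prescribed.

*Part (b).* Since $n\le n^*$, we have $\log M=O(L_0^2)=o(n^*)$. Call a probability *negligible* if it is $O(e^{-CL_0^2})$ for every $C$, uniformly in $\kappa$. Fix $\varepsilon\in(0,1)$. The probability that $\max_{j>q}|Z_j|\le(1-\varepsilon)L_0$ is eventually at most $\exp\{-(p-q)^\varepsilon\}$, which is negligible.

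Let $V'$ be the projection of $V$ on the block-constant vectors. Its $k$ values are independent, with variances at most $1$. Let $V''$ be an independent block-constant vector with i.i.d. $N(0,c_t^2/g)$ values. Then $V=c_t\zeta+V'-V''$, where $\zeta\sim N(0,I_q)$ is independent of $V'$.

Outside the negligible probability $ke^{-g\varepsilon^2L_0^2/2}+2^ke^{-k\varepsilon^2L_0^2/4}$, we have $\max_iV_i''\le\varepsilon L_0$, and $V'\ge-\varepsilon L_0$ on at least half of the blocks. Given $V'$, the maximum of $\zeta$ over those blocks is at most $L-\varepsilon L_0$ with probability at most $\Phi(L-\varepsilon L_0)^{q/2}$.

This last probability is also negligible. If $L\le\varepsilon L_0/2$, it is at most $e^{-q\varepsilon^2L_0^2/16}$. Otherwise $L_0^2=O(\log q)$, and it is eventually at most $\exp(-q^\varepsilon)$. Hence $\max_iV_i\ge(1-t)L_1-3\varepsilon L_0$ outside a negligible probability.

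Consequently, every triple for which (A.10) has probability at least $M^{-C_0}$ satisfies
$$\alpha/\omega\ge(1-\varepsilon)L_0,\qquad \kappa(\beta_0-m_0)/\omega\ge(1-t)L_1-3\varepsilon L_0 .$$
Add these, use (A.9), and let $\varepsilon\downarrow0$. This gives $d_2(\kappa)+B^2/\omega^2\ge(1-o(1))F(t)$ uniformly. So $N_0\ge(1-o(1))n^*$, and Theorem 2(b) applies.

*Part (d).* We adapt the argument of Wainwright (2009). Correct signs require the residual $r$ to satisfy $X_{(1)}^Tr=\tau s$. If $q>n$, then almost surely $s$ is outside the row space of $X_{(1)}$, so this is impossible.

If $q\le n$, then $r=r_0+\tau r_1$, where $r_1=X_{(1)}(X_{(1)}^TX_{(1)})^{-1}s$ and $r_0$ is the least squares residual on $X_{(1)}$. By the inverse Wishart law, $\|r_1\|^2$ is distributed as $(q/\Lambda)/\chi^2_{n-q+1}$. So $L_0^2\|r_1\|^2\ge1+\delta/2$ with probability tending to one.

Condition on $(X_{(1)},\epsilon)$. Since $r_0\perp r_1$, the variables $X_j^Tr_0$ and $X_j^Tr_1$, $j>q$, are all independent. Each product $(X_j^Tr_0)(X_j^Tr_1)$ is nonnegative with probability at least $1/2$, independently of $|X_j^Tr_1|$. With probability tending to one, some $j$ therefore has a nonnegative product and $|X_j^Tr_1|>1$. For this $j$ we have $|X_j^Tr|>\tau$ for every $\tau>0$, which violates optimality. □
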